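# One Inclusion and One Geometric Series: A Short Analysis of Peace for Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the sample complexity of Peace, the fixed confidence algorithm of Katz-Samuels, Jain, Karnin and Jamieson for transductive linear bandits. The items that survive a round always lie in a scaled copy of one convex set, so one design bounds the cost of every round. One truncated geometric series then gives both branches of the minimum in their theorem. The resulting bound is sharper, on some instances by a factor of order $\log(1/\Delta_{\min})$. We also show that the second branch, as originally printed, fails by a triple-logarithmic factor on a one-dimensional instance. We prove it in a corrected form that is tight on that instance.

## 1 Introduction

In a transductive linear bandit [4], a learner takes noisy linear measurements of an unknown $\theta\in\mathbb R^d$ and must find the item of a set $\mathcal Z$ that maximizes $\langle z,\theta\rangle$. A union bound over the items costs a factor of $\log|\mathcal Z|$. The main theorem of Katz-Samuels et al. [5, Theorem 4] removes this factor. Up to logarithms, their algorithm Peace uses $\gamma^*+\rho^*\log(1/\delta)+d$ samples, where $\gamma^*$ is a squared Gaussian width and $\rho^*$ is a worst-case variance.

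Their proof follows the width and the variance through separate chains of inequalities, using several auxiliary lemmas and the Sudakov–Fernique inequality. This gives one branch of a minimum. The other branch takes a second argument, which sorts the rounds into dyadic classes.

We make two contributions. First, we analyze the same algorithm by a single short argument, which gives a stronger bound (Theorem 2). The only theorem it quotes is Gaussian concentration. Second, we correct the statement. The first branch holds exactly as printed. The second holds as printed when $\delta\le 1/L$, where $L$ bounds the number of rounds. For larger $\delta$, one quantity inside a logarithm must be evaluated at the confidence level of the last round instead of the first. Without this change the claim is false (Proposition 1).

## 2 Preliminaries

The learner knows a finite set $\mathcal X$ spanning $\mathbb R^d$ and a bounded set $\mathcal Z\subset\mathbb R^d$ with at least two elements. Measuring $x\in\mathcal X$ returns $\langle x,\theta\rangle$ plus independent $N(0,1)$ noise. Let $z_*$ be the best item, and put
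$$\Delta_z=\langle z_*-z,\theta\rangle,\qquad \Delta_{\min}=\inf_{z\ne z_*}\Delta_z .$$
We assume $\Delta_{\min}>0$. For finite $\mathcal Z$, this says that $z_*$ is unique.

A *design* is a probability vector $\lambda$ on $\mathcal X$ for which $A(\lambda)=\sum_x\lambda_xxx^\top$ is invertible. We write $\|v\|_M^2=v^\top Mv$ and $\operatorname{Log}x=\max\{1,\ln x\}$. We read the logarithms in the bound of [5] as $\operatorname{Log}$, so that the bound is positive.

## 3 Review of Gaussian Suprema

For $A\succ0$, let $\xi_A\sim N(0,A^{-1})$. This is the law of the least squares error after fixed measurements with $\sum_s x_sx_s^\top=A$. For a bounded set $S$, define
$$D_S(u)=\sup_{z,z'\in S}\langle z-z',u\rangle,\qquad w(A;S)=\mathbb E\,D_S(\xi_A),\qquad \sigma(A;S)=\sup_{z,z'\in S}\|z-z'\|_{A^{-1}} .$$

**Theorem 1** (Tsirelson–Ibragimov–Sudakov; see [2, Theorem 5.8]). *For every $\ell>0$,*
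$$\mathbb P\Big(D_S(\xi_A)>w(A;S)+\sqrt{2\ell}\,\sigma(A;S)\Big)\le e^{-\ell}.$$

We also use an elementary comparison. If $A\succeq A'/t$ with $A'\succ0$ and $t>0$, then
$$\|v\|^2_{A^{-1}}\le t\,\|v\|^2_{A'^{-1}}\qquad\text{and}\qquad w(A;S)^2\le t\,w(A';S)^2. \tag{1}$$
Indeed, $tA'^{-1}-A^{-1}\succeq0$, which is the first inequality. Hence $\sqrt t\,\xi_{A'}$ has the law of $\xi_A+\zeta$ for an independent centered Gaussian $\zeta$. Since $D_S$ is convex, Jensen's inequality over $\zeta$ gives the second.

**Complexity measures.** Let $V=\{(z-z_*)/\Delta_z: z\in\mathcal Z\setminus\{z_*\}\}$. The quantities used in [5] are $\gamma^*=\inf_\lambda\gamma^*(\lambda)$ and $\rho^*=\inf_\lambda\rho^*(\lambda)$, where
$$\gamma^*(\lambda)=\Big(\mathbb E\sup_{v\in V}\langle v,\xi_{A(\lambda)}\rangle\Big)^2=\tfrac14\,w(A(\lambda);V)^2,\qquad \rho^*(\lambda)=\sup_{v\in V}\|v\|^2_{A(\lambda)^{-1}} .$$
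The two expressions for $\gamma^*(\lambda)$ agree because $\xi_A$ is symmetric.

## 4 Fixed Confidence Setting

Fix $\delta\in(0,1)$ and let $\ell_k=\ln(2k^2/\delta)$. The objective of round $k$ and its optimal value are
$$\tau_k(A;S)=w(A;S)^2+2\ell_k\,\sigma(A;S)^2,\qquad \tau_k(S)=\inf_\lambda\tau_k(A(\lambda);S).$$
Both are nondecreasing in $k$ and in $S$.

Peace has a rounding parameter $\epsilon\in(0,1)$, by default $1/10$, and a minimum batch size $q=O(d/\epsilon^2)$. Below, $c$ denotes constants that depend only on $\epsilon$.

> **Algorithm 1: Peace [5].** Set $\mathcal Z_1=\mathcal Z$, $B=\max\{\tau_1(\mathcal Z),1\}$ and $r_k=B2^{-k}$. For $k=1,2,\dots$, while $|\mathcal Z_k|>1$:
>
> 1. Set $N_k=\max\{\lceil 8(1+\epsilon)\tau_k(\mathcal Z_k)/r_k^2\rceil,\ q\}$.
> 2. Round the optimal design to $N_k$ measurements whose matrix $A_k=\sum_sx_sx_s^\top$ satisfies
> $$\tau_k(A_k;\mathcal Z_k)\le(1+\epsilon)\,\tau_k(\mathcal Z_k)/N_k. \tag{2}$$
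> 3. Take these measurements and compute their least squares estimate $\hat\theta_k$.
> 4. Set $\mathcal Z_{k+1}=\{z\in\mathcal Z_k:\langle z'-z,\hat\theta_k\rangle<r_k/2\text{ for all }z'\in\mathcal Z_k\}$.
>
> Return the remaining item.

As in [5], condition (2) is the specification of the rounding subroutine (see Appendix D).

Let $S_k=\{z\in\mathcal Z:\Delta_z\le r_k\}$ and
$$F=\min\{\tau_k(S_k):k\ge1,\ |S_k|>1\},$$
with $\min\emptyset=\infty$. The set $S_k$ is evaluated at level $\ell_k$, as in the definition of $F_k$ in the proof in [5]. Define
$$U(b)=\Big[\gamma^*+\rho^*\operatorname{Log}\frac{\operatorname{Log}(B/\Delta_{\min})}{\delta}\Big]\min\Big\{\operatorname{Log}\frac B{\Delta_{\min}},\ \operatorname{Log}\frac bF\Big\}+d\operatorname{Log}\frac B{\Delta_{\min}} .$$
The bound printed in [5, Theorem 4] is $c\,U(B)$. To state ours, put
$$L=\min\{k\ge1:r_k\le\Delta_{\min}\},\qquad H=22(\gamma^*+\ell_L\rho^*),\qquad \bar B=\tau_L(\mathcal Z).$$

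**Theorem 2.** *With probability at least $1-\delta$, Algorithm 1 stops, returns $z_*$, and uses at most*
$$c\,H\min\Big\{L,\ \operatorname{Log}\frac{\bar B}{H\Delta_{\min}^2}\Big\}+c\,dL \tag{3}$$
*samples. This is at most $c\,U(\bar B)$ for every $\delta$, and at most $c\,U(B)$ if $\delta\le1/L$.*

The first branch of $U(b)$ does not involve $b$, so it is recovered unchanged. In the second branch, we have $\bar B\le B\ell_L/\ell_1\le B(1+3\ln L)$. Passing from $B$ to $\bar B$ therefore adds at most $\ln(1+3\ln L)$ to the logarithm, a triple logarithm of $B/\Delta_{\min}$. The next result shows that a loss of this order does occur.

**Proposition 1.** *There are instances with $d=1$, $\delta=1/4$ and $L\to\infty$ on which, with probability at least $3/4$, Algorithm 1 uses $\Omega(U(B)\ln\ln L)$ samples. On these instances (3) is tight up to a constant.*

On other instances, (3) is much smaller than the printed bound.

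**Proposition 2.** *There are instances with $d=2$, $\delta=1/4$ and $\Delta_{\min}\to0$ on which (3) is $O\big(U(B)/\ln(1/\Delta_{\min})\big)$.*

## 5 Discussion and Prior Art

**Transductive Linear Bandits:** Elimination driven by experimental design goes back to Soare et al. [7]. The scheme with halving tolerances used by Peace follows Fiez et al. [4], and Steps 1 and 2 of our proof are the usual correctness argument for it. The algorithm, the quantity $\gamma^*$, the comparison of gaps with the current tolerance, and the averaging of two designs are all taken from [5].

**Gaussian Width Designs:** Later work applies these designs to regret minimization [9], to minimax $\varepsilon$-best arm identification [6], and to learning with offline data [3]. The analysis in [6] also averages two designs and compares them by Sudakov–Fernique. These papers prove different statements, and we know of no analysis of the two-branch bound other than [5]. The Jensen argument for (1) is classical, as is the invariance of Gaussian width under translations and convex hulls [8, Section 7.5].

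**What Is Simpler:** The inclusion (4) below handles the width and the variance together, for all rounds. It leaves one fixed set for which a design must be found, and that takes only Jensen's inequality and the triangle inequality. The dyadic classes of rounds disappear. Up to a constant and the batch size $q$, round $k+1$ costs at most $\min\{H,\bar B/r_k^2\}$, and both branches are estimates of the sum of these numbers.

## References

[1] Z. Allen-Zhu, Y. Li, A. Singh, Y. Wang. Near-optimal discrete optimization for experimental design: a regret minimization approach. *Mathematical Programming*, 2021. Numbering follows arXiv:1711.05174.

[2] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] K. Chandak, V. Tkachuk, X. Tan, C. Szepesvári. Gaussian-width bounds for offline-to-online linear bandits. arXiv:2610.12990, 2026.

[4] T. Fiez, L. Jain, K. Jamieson, L. Ratliff. Sequential experimental design for transductive linear bandits. *NeurIPS*, 2019.

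[5] J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits. *NeurIPS*, 2020. We refer to the June 2020 version, arXiv:2006.11685.

[6] A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. *COLT*, 2026. arXiv:2605.15663.

[7] M. Soare, A. Lazaric, R. Munos. Best-arm identification in linear bandits. *NeurIPS*, 2014.

[8] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[9] A. Wagenmaker, J. Katz-Samuels, K. Jamieson. Experimental design for regret minimization in linear bandits. *AISTATS*, 2021.

## Appendix A: Outline

Appendix B is the complete proof of Theorem 2. Appendix C proves the two propositions, and Appendix D recalls how the rounding step is implemented.

## Appendix B: Proof of Theorem 2

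**Step 1: The good event.** Condition on the history before round $k$, so that $\hat\theta_k-\theta$ has the law of $\xi_{A_k}$. By (2) and the choice of $N_k$,
$$w(A_k;\mathcal Z_k)+\sqrt{2\ell_k}\,\sigma(A_k;\mathcal Z_k)\le\sqrt{2\tau_k(A_k;\mathcal Z_k)}\le r_k/2 .$$
Since $\sum_ke^{-\ell_k}=\pi^2\delta/12<\delta$, Theorem 1 shows that with probability at least $1-\delta$, every round played has $D_{\mathcal Z_k}(\hat\theta_k-\theta)\le r_k/2$. We work on this event.

**Step 2: The survivors.** Suppose that round $k$ is played and $z_*\in\mathcal Z_k$. Every $z\in\mathcal Z_k$ satisfies
$$\langle z_*-z,\hat\theta_k\rangle\ge\Delta_z-r_k/2 .$$
For $z\ne z_*$ the right side exceeds $-r_k/2$, so $z$ does not eliminate $z_*$. If $\Delta_z\ge r_k$, the right side is at least $r_k/2$, so $z_*$ eliminates $z$. By induction,
$$z_*\in\mathcal Z_{k+1}\subset\{z\in\mathcal Z:\Delta_z<r_k\}\subset S_k .$$
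In particular, the algorithm returns $z_*$ within $L$ rounds.

**Step 3: One inclusion.** Let $K=V\cup\{0\}$. Each $z\ne z_*$ equals $z_*+\Delta_zv$ for some $v\in V$, so
$$S_k\subset z_*+r_k\operatorname{conv}K. \tag{4}$$
Both $D_S$ and $\sigma(A;S)$ are suprema of convex functions of $z-z'$. They are unchanged when $S$ is translated or replaced by its convex hull, and they scale linearly with $S$. Hence $\tau_L(S_k)\le r_k^2\,\tau_L(K)$.

To bound $\tau_L(K)$, take any designs $\lambda,\lambda'$ and write $\gamma=\gamma^*(\lambda)$, $\rho=\rho^*(\lambda')$ and $A=A(\frac{\lambda+\lambda'}2)$. By (1) with $t=2$, we have $w(A;V)^2\le8\gamma$ and $\|v\|^2_{A^{-1}}\le2\rho$ for all $v\in K$. For any fixed $v_0\in V$, the triangle inequality gives $D_K(u)\le D_V(u)+|\langle v_0,u\rangle|$. Therefore
$$\tau_L(A;K)\le\big(\sqrt{8\gamma}+\sqrt{2\rho}\big)^2+16\ell_L\rho\le16\gamma+(4+16\ell_L)\rho\le22(\gamma+\ell_L\rho),$$
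where the last step uses $\ell_L\ge\ln2$. Taking infima over $\lambda$ and $\lambda'$ gives $\tau_L(K)\le H$. Since also $S_k\subset\mathcal Z$,
$$\tau_L(S_k)\le\min\{Hr_k^2,\ \bar B\}. \tag{5}$$

**Step 4: One series.** Round $k+1$ takes at most $q+64\,\tau_{k+1}(\mathcal Z_{k+1})/r_k^2$ samples. For $k=0$ this is at most $q+64$, because $\tau_1(\mathcal Z)\le B\le B^2$. For $1\le k<L$, Step 2 gives $\tau_{k+1}(\mathcal Z_{k+1})\le\tau_L(S_k)$, and $r_k>2^{j}\Delta_{\min}$ with $j=L-1-k$. Put $x=\bar B/(H\Delta_{\min}^2)$. By (5), the total number of samples is at most
$$qL+64+64H\sum_{j=0}^{L-2}\min\{1,\ 4^{-j}x\}.$$
The sum is at most $L$. It is also at most $4\operatorname{Log}x$, since the first $\lceil\operatorname{Log}x\rceil$ terms are each at most $1$ and the rest add up to at most $4/3$. This proves (3).

It remains to express (3) through $U$. We have $L\le3\operatorname{Log}(B/\Delta_{\min})$, so $H$ is at most a constant times the bracket in $U$. If $L=1$, the minimum in (3) equals $1$ and (3) is at most $c\,U(b)$ for every $b$. Otherwise $\Delta_{\min}<r_{L-1}\le2\Delta_{\min}$, so $|S_{L-1}|>1$, and (5) gives
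$$F\le\tau_L(S_{L-1})\le4H\Delta_{\min}^2 .$$
Thus $x\le4\bar B/F$, and (3) is at most $c\,U(\bar B)$. Finally, if $\delta\le1/L$, then $\ell_L=\ell_1+2\ln L\le3\ell_1$, so $\bar B\le3B$. ∎

## Appendix C: Comparison Results

The dyadic classes in [5] cover the values $\tau_k(S_k)$ only up to $B$. These values can exceed $B$, because $\ell_k$ grows with $k$. The following instance exploits this.

**Proof of Proposition 1.** Fix $m\ge1$ and $n=\lceil e^{4^m}\rceil$. Take $\delta=1/4$, $\mathcal X=\{1\}$ and
$$\mathcal Z=\{0\}\cup\{-2^{-j}:0\le j\le m\}.$$
Then $\tau_k(S)=(2/\pi+2\ell_k)\operatorname{diam}(S)^2$ with $\ell_k=\ln(8k^2)$, so $B=2/\pi+2\ln8\in(4,5)$.

Set $\theta=B2^{-n}$. The best item is $0$, and the item $-2^{-j}$ has gap $r_{n+j}$. Hence $L=n+m$ and $m=\Theta(\ln\ln L)$. Also $V=\{-1/\theta\}$, so $\gamma^*=0$ and $\rho^*=\theta^{-2}$.

**Step 1: The two bounds.** For $k\le n$ we have $S_k=\mathcal Z$, so $\tau_k(S_k)\ge B>4$. For $n<k\le n+m$ we have $\tau_k(S_k)\ge4(\ln n)4^{-m}\ge4$. For larger $k$, the set $S_k$ is a singleton. Thus $F\ge4$, $\operatorname{Log}(B/F)=1$, and
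$$U(B)=O(\theta^{-2}\ln n+n)=O(\theta^{-2}\ln n).$$
Moreover, $H=\Theta(\theta^{-2}\ln n)$, $\bar B=\Theta(\ln n)$ and $\Delta_{\min}=2^{-m}\theta$. So (3) is $O(m\,\theta^{-2}\ln n)$.

**Step 2: The actual cost.** Let $s_k=\operatorname{diam}(\mathcal Z_k)$, so that $N_k\ge16\ell_ks_k^2/r_k^2$. Given the past, $s_k(\hat\theta_k-\theta)$ is a centered Gaussian with variance at most $r_k^2/(16\ell_k)$. A standard Gaussian $g$ satisfies $\mathbb P(|g|>t)\le e^{-t^2/2}$. Hence $s_k|\hat\theta_k-\theta|>3r_k/8$ has conditional probability at most $e^{-9\ell_k/8}\le e^{-\ell_k}$. With probability at least $3/4$, this happens in no round.

On that event the item $0$ is never eliminated, by Step 2 of Appendix B. An item $z$ can be eliminated in round $k$ only if
$$\Delta_z\ge r_k/2-3r_k/8=r_{k+3}.$$
So for each $j\in\{0,\dots,m\}$, round $k=n+j-3$ is played with both $0$ and $-2^{-j}$ present. In that round $s_k\ge2^{-j}$ and $r_k=8\theta2^{-j}$, whence
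$$N_k\ge\frac{\ell_k}{4\theta^2}\ge\frac{\ln n}{4\theta^2}.$$
These $m+1$ rounds use at least $\frac14(m+1)\theta^{-2}\ln n$ samples. Comparing with Step 1 proves both claims. ∎

**Proof of Proposition 2.** Take $\delta=1/4$, $\mathcal X=\{e_1,e_2\}$, $\mathcal Z=\{0,-e_1,-te_2\}$ and $\theta=(4t,1)$, and let $t\to0$. The nonzero gaps are $4t$ and $t$. We have $B=\Theta(1)$ and $L=\Theta(\ln(1/t))$.

The uniform design gives $\bar B=O(\ell_L)$, and the item $-e_1$ gives $\rho^*\ge1/(16t^2)$. Hence $\bar B/(H\Delta_{\min}^2)=O(1)$, and (3) is $O(H)$.

On the other hand, $S_{L-1}=\{0,-te_2\}$, so $F=O(t^2\ell_L)$. Both entries of the minimum in $U(B)$ are then $\Omega(\ln(1/t))$, and $U(B)=\Omega(H\ln(1/t))$. ∎

## Appendix D: Rounding

Peace rounds with the procedure of Allen-Zhu et al. [1, Section 2, Algorithm 1], which we apply to a pool holding $N$ copies of each $x\in\mathcal X$. Given a design $\lambda$, a number $\alpha\in(0,1/3)$ and an integer $N\ge5d/\alpha^2$, it returns $N$ measurements with
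$$\sum_sx_sx_s^\top\succeq(1-3\alpha)\,N A(\lambda).$$
Take $\alpha=\epsilon/12$ and $q=\lceil5d/\alpha^2\rceil$, so that $(1-3\alpha)^{-1}\le1+\epsilon/3$. Choose $\lambda$ with $\tau_k(A(\lambda);\mathcal Z_k)\le(1+\epsilon/3)\,\tau_k(\mathcal Z_k)$. Then (1) and $(1+\epsilon/3)^2\le1+\epsilon$ give (2). In particular, the infimum defining $\tau_k(\mathcal Z_k)$ need not be attained.
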